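\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{indentfirst}
\usepackage[numbers]{natbib}

\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\T}{\top}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\textbf{A Short Proof of the Accuracy of\\ Posterior Interval Estimation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Credible intervals for a large dataset can be computed by splitting the $n$ observations into $K$ subsets of size $m$, raising each subset likelihood to the $K$th power, and averaging the resulting posterior quantiles. Li, Srivastava and Dunson proved that, however fast $K$ grows, the Wasserstein distance from this average to the full posterior is $o_p(m^{-1/2})$, and is $o_p(n^{-1/2})$ if the subset maximum likelihood estimator is unbiased. We give a short, self-contained proof of their theorem. One second-order Taylor formula bounds the estimator by the score, another gives a Gaussian majorant that is free of $K$, and a single identity between quantile functions yields both rates. The identity also shows that the distance equals the absolute bias of the subset estimator, up to an error of order $o(n^{-1/2})$ in root mean square.
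\end{abstract}

Key words: Bernstein--von Mises theorem; Credible interval; Divide and conquer; Dominated convergence; Quantile function; Wasserstein barycenter.

\section{Introduction}

We give a short proof of the main theorem of Li, Srivastava and Dunson \citep{LSD17} on posterior interval estimation. Their algorithm samples in parallel from posteriors built on disjoint subsets of the data, and reports the average of the subset quantiles of a scalar functional. Powering the subset likelihoods, as in \citep{Min14,Sri15}, gives each subset posterior the spread of the full posterior. The theorem says that the averaged quantiles are accurate as soon as the subset size $m$ is large, with no condition on the number of subsets $K$.

The proof in \citep{LSD17} has three parts: (i) a Bernstein--von Mises theorem for powered likelihoods, obtained in the manner of \citep{Gho06} by cutting the local parameter space into three regions and tuning their radii to absorb a cubic remainder; (ii) a comparison of the subset and full maximum likelihood estimators, through inverses of random Hessians and moment bounds for their products with the score; and (iii) tail bounds and triangle inequalities, carried out once for biased and once for unbiased estimators. Extensions to time series \citep{OSD21} and hidden Markov models \citep{WS21} build on this analysis. We are not aware of an earlier simplification of it.

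In this article, we shorten each part by making fuller use of the lower bound on the curvature of the log-likelihood, which is already among the hypotheses. For (i), we stop the Taylor expansion at second order. The power $K$ then cancels exactly, and one Gaussian function dominates the rescaled posterior on a fixed ball around the true parameter. There is no cubic remainder, no intermediate region and no radius to tune. For (ii), the fact that the estimator has at least the likelihood of the true parameter bounds its error by a constant times the score, so no random matrix is inverted. For (iii), we subtract the bias before averaging, and one variance calculation covers both cases. The whole proof consists of two lemmas about a single subset and the identity \eqref{key}.

The individual devices are not new. The closest antecedent of our Lemma~\ref{post} is Section 4B of Hjort and Pollard \citep{HP93}, where posterior means under log-concave likelihoods are treated by dominated convergence in probability. Miller \citep{Mil21} uses dominated convergence for generalized posteriors, and Brunel \citep{Bru26} proves a Bernstein--von Mises theorem for log-concave posteriors by convex analysis. These results concern one posterior, whereas averaging arbitrarily many posteriors calls for convergence in expectation. The likelihood comparison in Lemma~\ref{mle} is the basic inequality of $M$-estimation, and separating bias from variance is standard for averaged estimators \citep{ZDW13,RN16}. From \citep{LSD17} we retain the use of quantile functions, of inequality \eqref{couple}, and of uniform integrability. None of the lemmas of that paper is assumed.

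\section{Preliminaries}

\subsection{Wasserstein Distance and Barycenter}

For probability measures $\nu_1,\nu_2$ on $\R^d$ with finite second moments, $W_2^2(\nu_1,\nu_2)$ is the infimum of $E\|s-t\|^2$ over all couplings of $s\sim\nu_1$ and $t\sim\nu_2$. Leave the common mass $\nu_1\wedge\nu_2$ in place and couple the two remainders in any way. Since $\|s-t\|^2\le 2\|s\|^2+2\|t\|^2$, this gives the known bound \citep[Theorem 6.15]{Vil09}
\begin{equation}\label{couple}
W_2^2(\nu_1,\nu_2)\le 2\int\|t\|^2\ud|\nu_1-\nu_2|(t).
\end{equation}
On the real line, if $\nu_1,\nu_2$ have quantile functions $F_1^{-1},F_2^{-1}$, then by \citep[Lemma 8.2]{BF81}
\begin{equation}\label{iso}
W_2(\nu_1,\nu_2)=\|F_1^{-1}-F_2^{-1}\|_2,
\end{equation}
where $\|\cdot\|_2$ is the norm of $L_2(0,1)$. The barycenter of $\nu_1,\ldots,\nu_K$ is the minimizer of $\sum_j W_2^2(\cdot,\nu_j)$. By \eqref{iso}, its quantile function is the average of their quantile functions; see also \citep{AC11}.

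\subsection{Wasserstein Posterior and Posterior Interval Estimation}

The data $X$ are split into subsets $X_j=\{X_{1j},\ldots,X_{mj}\}$, $j=1,\ldots,K$, and $n=Km$. The model has densities $p(x\mid\theta)$, $\theta\in\Theta\subseteq\R^d$, and the prior has density $\pi$. Put $\ell_j(\theta)=\sum_{i=1}^m\log p(X_{ij}\mid\theta)$ and $\ell=\sum_{j=1}^K\ell_j$. The subset posteriors and the full posterior have densities
\[
\pi_m(\theta\mid X_j)\propto e^{K\ell_j(\theta)}\pi(\theta),\qquad
\pi_n(\theta\mid X)\propto e^{\ell(\theta)}\pi(\theta).
\]
Thus the full posterior is itself a subset posterior, with $(m,K)$ replaced by $(n,1)$.

Fix $a\in\R^d$ and $b\in\R$, and let $\xi=a^\T\theta+b$. Write $Q_j$ for the quantile function of $\xi$ under the $j$th subset posterior. Write $\Pi_n$ for the full posterior of $\xi$, and $Q$ for its quantile function. The Wasserstein posterior $\overline\Pi_n$ is the barycenter of the subset posteriors of $\xi$, so its quantile function is
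\[
\overline Q=\frac1K\sum_{j=1}^K Q_j .
\]
The algorithm of \citep{LSD17} estimates the interval $[\overline Q(\alpha/2),\overline Q(1-\alpha/2)]$ from posterior draws.

\section{Main Results}

Let $\hat\theta_j$ and $\hat\theta$ be maximizers of $\ell_j$ and $\ell$ over $\Theta$. Let $\hat\xi_j$, $\hat\xi$ and $\xi_0$ be the values of $\xi$ at $\hat\theta_j$, $\hat\theta$ and the true parameter $\theta_0$, and let $\overline\xi=K^{-1}\sum_j\hat\xi_j$. We denote the gradient and Hessian by primes and set $H_1(\theta)=-\ell_1''(\theta)/m$. The symbols $P$ and $E$ refer to the data, and matrices carry the Frobenius norm. The hypotheses are those of \citep{LSD17}, with the same numbering.

\begin{assumption}\label{a1}
The observations are independent with common law $P_{\theta_0}$. The dimension $d$ is fixed, and $\theta_0$ is identifiable and interior to $\Theta$.
\end{assumption}
\begin{assumption}\label{a2}
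The densities $p(\cdot\mid\theta)$, $\theta\in\Theta$, have a common support.
\end{assumption}
\begin{assumption}\label{a3}
On a closed ball $B\subseteq\Theta$ with center $\theta_0$ and radius $\delta_0>0$, the function $\log p(x\mid\cdot)$ has three derivatives. Its partial derivatives of orders one to three are bounded there in absolute value by $M(x)$, where $EM(X_{11})^4<\infty$. The score at $\theta_0$ has mean zero.
\end{assumption}
\begin{assumption}\label{a4}
The information $I_0=EH_1(\theta_0)$ equals the covariance matrix of the score of one observation at $\theta_0$. For some constants $0<\lambda\le\Lambda$ and all large $m$, the eigenvalues of $H_1(\theta)$ lie in $[\lambda,\Lambda]$ for every $\theta\in\Theta$ and every sample.
\end{assumption}
\begin{assumption}\label{a5}
To each $\delta>0$ corresponds an $\epsilon>0$ for which the event
\[
\sup\{\ell_1(\theta)-\ell_1(\theta_0):\theta\in\Theta,\ \|\theta-\theta_0\|\ge\delta\}\le-m\epsilon
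\]
has probability tending to one as $m\to\infty$.
\end{assumption}
\begin{assumption}\label{a6}
The density $\pi$ is continuous and bounded, $\pi(\theta_0)>0$, and $\int_\Theta\|\theta\|^2\pi(\theta)\ud\theta<\infty$.
\end{assumption}
\begin{assumption}\label{a7}
For some $m_0$, the random variables $\psi=\int_\Theta n\|\theta-\hat\theta_1\|^2\pi_m(\theta\mid X_1)\ud\theta$, indexed by $m\ge m_0$ and $K\ge1$, are uniformly integrable.
\end{assumption}

We also adopt two conventions that are tacit in \citep{LSD17}. The maximum likelihood estimators exist and are measurable, and the segment from $\theta_0$ to the estimator lies in $\Theta$, so that Assumption~\ref{a4} applies along it. The latter is automatic if $\Theta$ is convex. The original proof relies on it in its Lemma 4, which applies the eigenvalue bound at a point of this segment for every sample. We use it only in \eqref{basic}. That lemma also takes the estimator to solve the score equation for every sample, which we do not require.

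Let $\sigma^2=a^\T I_0^{-1}a$, which is $I_\xi^{-1}(\theta_0)$ in the notation of \citep{LSD17}, and let $\beta_m=E\hat\xi_1-\xi_0$ be the bias of the subset estimator.

\begin{theorem}\label{main}
Under Assumptions \ref{a1}--\ref{a7}, let $m\to\infty$ and let $K=K(m)\ge1$ be arbitrary. The following limits hold in mean square, and hence in probability.

\noindent (i) We have
\begin{gather*}
n^{1/2}\,W_2\{\overline\Pi_n,\mathcal N(\overline\xi,\sigma^2/n)\}\to0,\qquad
n^{1/2}\,W_2\{\Pi_n,\mathcal N(\hat\xi,\sigma^2/n)\}\to0,\\
m^{1/2}\,W_2(\overline\Pi_n,\Pi_n)\to0.
\end{gather*}
(ii) If $E\hat\theta_1=\theta_0$, then $n^{1/2}\,W_2(\overline\Pi_n,\Pi_n)\to0$.

\noindent (iii) In general, $m^{1/2}\beta_m\to0$ and $n^{1/2}\|\overline Q-Q-\beta_m\|_2\to0$.
\end{theorem}

Parts (i) and (ii), with convergence in probability, are Theorem 1 of \citep{LSD17}. Part (iii) is the form in which the proof compares the two posteriors. It says that the Wasserstein posterior is the full posterior shifted by $\beta_m$, up to a negligible error. In particular,
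\[
W_2(\overline\Pi_n,\Pi_n)=|\beta_m|+o_p(n^{-1/2}),
\]
so the conclusion of (ii) holds if and only if $\beta_m=o(n^{-1/2})$. The same expansions describe means, variances and individual quantiles. For a distribution of $\xi$, let $\bias$ denote its mean minus $\xi_0$.

\begin{theorem}\label{second}
In the setting of Theorem \ref{main}, fix $0<u_1<u_2<1$. Then
\begin{align*}
(i)\quad&\bias(\overline\Pi_n)=\overline\xi-\xi_0+o_p(n^{-1/2}),\qquad \bias(\Pi_n)=\hat\xi-\xi_0+o_p(n^{-1/2});\\
(ii)\quad&\var(\overline\Pi_n)=\sigma^2/n+o_p(n^{-1}),\qquad \var(\Pi_n)=\sigma^2/n+o_p(n^{-1});\\
(iii)\quad&\bias(\overline\Pi_n)-\bias(\Pi_n)=\beta_m+o_p(n^{-1/2}),\qquad
\sup_{u\in[u_1,u_2]}|\overline Q(u)-Q(u)-\beta_m|=o_p(n^{-1/2}).
\end{align*}
\end{theorem}

Since $\beta_m=o(m^{-1/2})$ in general and $\beta_m=0$ for an unbiased estimator, this contains Theorem 2 of \citep{LSD17}.

\section{Conclusion}

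The accuracy of posterior interval estimation rests on two mean-square approximations for one subset: the estimator is linear in the score, and the posterior centered at the estimator is normal. Both follow quickly from the curvature bound. On averaging, the linear terms reproduce the full-data score exactly, and the only error that can survive at the scale $n^{-1/2}$ is the bias. Our argument uses the linearity of $\xi$ and the independence of the subsets, and we have not attempted to relax either.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\bigskip
\noindent{\bf\LARGE Appendix}

\section{Proofs of Theorem 1 and Theorem 2}

\subsection{Technical Lemmas}

Assumptions \ref{a1}--\ref{a7} are in force, $m$ is large, and $K=K(m)$ is arbitrary. Let $G$ be the event in Assumption~\ref{a5} for $\delta=\delta_0$, with its constant $\epsilon$, so that $P(G)\to1$. Because $\ell_1(\hat\theta_1)\ge\ell_1(\theta_0)$, Assumption~\ref{a5} gives $\hat\theta_1\to\theta_0$ in probability. For the same reason, on $G$ the point $\hat\theta_1$ is interior to $B$, and so $\ell_1'(\hat\theta_1)=0$. The eigenvalues of $I_0=EH_1(\theta_0)$ are at least $\lambda$. By Assumption~\ref{a3} and the law of large numbers, simultaneously for all $\theta\in B$,
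\begin{equation}\label{hess}
\|H_1(\theta)-I_0\|\le\|H_1(\theta_0)-I_0\|+\|\theta-\theta_0\|\,\frac{d^{3/2}}{m}\sum_{i=1}^mM(X_{i1})
=o_p(1)+\|\theta-\theta_0\|\,O_p(1).
\end{equation}

Let $q$ be the quantile function of $\mathcal N(0,\sigma^2)$. Define random numbers $U_j$ and random functions $V_j$ on $(0,1)$ by
\begin{equation}\label{UV}
\hat\xi_j=\xi_0+m^{-1}a^\T I_0^{-1}\ell_j'(\theta_0)+m^{-1/2}U_j,\qquad
Q_j=\hat\xi_j+n^{-1/2}(q+V_j).
\end{equation}

\begin{lemma}\label{mle}
$EU_1^2\to0$ as $m\to\infty$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{mle}:}\\
Put $h=m^{1/2}(\hat\theta_1-\theta_0)$ and $S=m^{-1/2}\ell_1'(\theta_0)$, so that $U_1=a^\T I_0^{-1}(I_0h-S)$. Taylor's formula and Assumption~\ref{a4} give
\begin{equation}\label{basic}
0\le\ell_1(\hat\theta_1)-\ell_1(\theta_0)\le S^\T h-\lambda\|h\|^2/2,
\qquad\text{hence}\qquad \|h\|\le2\|S\|/\lambda .
\end{equation}
Each coordinate of $S$ has the form $m^{-1/2}\sum_iY_i$, with $Y_i$ independent, identically distributed, centered and bounded by $M(X_{i1})$. Its fourth moment is $m^{-1}EY_1^4+3(1-m^{-1})(EY_1^2)^2\le3EM(X_{11})^4$. Thus $S$, $h$ and $U_1$ are bounded in $L_4(P)$, and it suffices to show that $U_1\to0$ in probability.

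On $G$, apply the mean value inequality between $\theta_0$ and $\hat\theta_1$ to the map $\theta\mapsto I_0\theta+\ell_1'(\theta)/m$, whose derivative is $I_0-H_1(\theta)$. Since $\ell_1'(\hat\theta_1)=0$, the bound \eqref{hess} yields
\[
\|I_0h-S\|\le\{o_p(1)+\|\hat\theta_1-\theta_0\|\,O_p(1)\}\,\|h\|=o_p(1).\tag*{$\blacksquare$}
\]

\begin{lemma}\label{post}
$E\|V_1\|_2^2\to0$ as $m\to\infty$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{post}:}\\
Write $\theta_t=\hat\theta_1+n^{-1/2}t$. Let $\mu$ be the law of $t=n^{1/2}(\theta-\hat\theta_1)$ under the first subset posterior, and let $\gamma=\mathcal N(0,I_0^{-1})$. Their densities are proportional to
\[
f(t)=\pi(\theta_t)\,e^{K\{\ell_1(\theta_t)-\ell_1(\hat\theta_1)\}},\qquad
g(t)=\pi(\theta_0)\,e^{-t^\T I_0t/2},
\]
where $f(t)=0$ if $\theta_t\notin\Theta$. The quantile functions of $a^\T t$ under $\mu$ and $\gamma$ are $q+V_1$ and $q$. By \eqref{iso}, \eqref{couple} and the definition of $\psi$,
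\[
\|V_1\|_2^2\le2\|a\|^2D,\qquad\text{where}\quad D=\int\|t\|^2\ud|\mu-\gamma|(t)\le\psi+\tr I_0^{-1}.
\]
Assumption~\ref{a7} makes $D$ uniformly integrable, so it suffices to show that $D\to0$ in probability. With $w(t)=1+\|t\|^2$, this follows from
\begin{equation}\label{goal}
\int w\,|f-g|\ud t\to0\quad\text{in probability}.
\end{equation}
Indeed, \eqref{goal} gives $\int f\to\int g>0$, and $D\le(\int f)^{-1}\int w|f-g|+|(\int f)^{-1}-(\int g)^{-1}|\int wg$.

To prove \eqref{goal}, let $f_0(t)=f(t)$ when $G$ occurs and $\theta_t\in B$, and let $f_0(t)=0$ otherwise. In the former case, Taylor's formula with $\ell_1'(\hat\theta_1)=0$ and $Km=n$ gives, for some $\theta^*$ between $\hat\theta_1$ and $\theta_t$,
\begin{equation}\label{gauss}
f_0(t)=\pi(\theta_t)\,e^{-t^\T H_1(\theta^*)t/2}\le(\sup\pi)\,e^{-\lambda\|t\|^2/2}.
\end{equation}
For each fixed $t$, both $\hat\theta_1$ and $\theta_t$ tend to $\theta_0$ in probability. Hence $f_0(t)\to g(t)$ in probability, by \eqref{hess} and the continuity of $\pi$. The majorant in \eqref{gauss} is nonrandom, so dominated convergence, first over the data and then over $t$, gives
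\[
E\int w\,|f_0-g|\ud t=\int w\,E|f_0-g|\ud t\to0 .
\]
Finally, on $G$ we have $f(t)\le e^{-n\epsilon}\pi(\theta_t)$ whenever $\theta_t\in\Theta\setminus B$. As $\hat\theta_1\in B$ and the prior has a finite second moment, on $G$
\[
\int w\,|f-f_0|\ud t\le n^{d/2}e^{-n\epsilon}\int_\Theta(1+n\|\theta-\hat\theta_1\|^2)\,\pi(\theta)\ud\theta
=O(n^{1+d/2}e^{-n\epsilon})\to0 .
\]
Since $P(G)\to1$, this proves \eqref{goal}. \hfill$\blacksquare$

\begin{remark}
If $\Theta$ is convex, the proof is shorter still. Consistency follows from \eqref{basic}, and we may take $G=\{\|\hat\theta_1-\theta_0\|<\delta_0\}$. On this event \eqref{gauss} holds for $f$ itself whenever $\theta_t\in\Theta$, so the last step disappears. Neither Assumption~\ref{a5} nor the second moment of the prior is then used.
\end{remark}

\subsection{Proof of Theorem 1}

Define $U$ and $V$ by \eqref{UV} for the full sample, that is, with $(m,K)$ replaced by $(n,1)$. The lemmas give $EU^2\to0$ and $E\|V\|_2^2\to0$. With $\overline V=K^{-1}\sum_jV_j$, convexity gives $E\|\overline V\|_2^2\le E\|V_1\|_2^2\to0$, and
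\begin{equation}\label{quant}
\overline Q=\overline\xi+n^{-1/2}(q+\overline V),\qquad Q=\hat\xi+n^{-1/2}(q+V).
\end{equation}
By \eqref{iso}, the first two quantities in (i) equal $\|\overline V\|_2$ and $\|V\|_2$, so they tend to zero in mean square.

The score has mean zero, so $m^{1/2}\beta_m=EU_1\to0$. Since $K^{-1}\sum_j\ell_j'(\theta_0)/m=\ell'(\theta_0)/n$, the score terms in \eqref{UV} cancel in $\overline\xi-\hat\xi$, leaving
\begin{equation}\label{key}
n^{1/2}(\overline Q-Q-\beta_m)=\overline V-V-U+K^{-1/2}\sum_{j=1}^K(U_j-EU_j).
\end{equation}
The $U_j$ are independent and identically distributed, so the last term has second moment $\var(U_1)\to0$. Every term on the right therefore tends to zero in mean square, which proves (iii). The third limit in (i) and part (ii) now follow from $W_2(\overline\Pi_n,\Pi_n)\le|\beta_m|+\|\overline Q-Q-\beta_m\|_2$. \hfill$\blacksquare$

\subsection{Proof of Theorem 2}

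A distribution with quantile function $R$ has mean $\int_0^1R$ and standard deviation $\|R-\int_0^1R\|_2$. Since $\int_0^1q=0$ and $\|q\|_2=\sigma$, parts (i) and (ii) follow from \eqref{quant}. Integrating \eqref{key} over $(0,1)$ gives the first claim in (iii).

For the second claim, by \eqref{key} it suffices that $V$ and $\overline V$ tend to zero in probability uniformly on $[u_1,u_2]$. The function $q+V$ is nondecreasing, so its value at $u$ lies between its averages over $[u-\eta,u]$ and $[u,u+\eta]$. For $0<\eta<\min(u_1,1-u_2)$ and $u\in[u_1,u_2]$, the Cauchy--Schwarz inequality then gives
\[
|V(u)|\le q(u+\eta)-q(u-\eta)+\eta^{-1/2}\|V\|_2 .
\]
Let $m\to\infty$ and then $\eta\to0$, using the uniform continuity of $q$ on compact subintervals of $(0,1)$. The same argument applies to $\overline V$. \hfill$\blacksquare$

\end{document}
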